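# EXACT ALMOST SURE UNIFORM RATES OF KERNEL DENSITY ESTIMATORS FOR LOCALLY IRREGULAR MIXING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_T$ be the kernel estimator, with bandwidth $T^{-1/4}$, of the marginal density $f$ of a real stationary process observed on $[0,T]$. Suppose that $f''$ is bounded, that the Castellana–Leadbetter condition holds and that the strong mixing coefficients are $O(u^{-a})$ with $a>3$. We prove that the supnorm error has the same almost sure upper limits as in a Gaussian model. It follows that the error is a.s. $O((\ln T/T)^{1/2})$ on the line and $o((\ln T/T)^{1/2})$ on bounded sets. No estimator improves either bound for all such processes. If the long run covariance $\Gamma$ has modulus of continuity $o(1/(\ln\delta^{-1}\ln\ln\delta^{-1}))$ uniformly along the diagonal, then

$$\limsup_{T\to\infty}\Big(\frac{T}{2\ln\ln T}\Big)^{1/2}\sup_{x\in\mathbb R}|f_T(x)-f(x)|=\sup_{x\in\mathbb R}\Gamma(x,x)^{1/2}\quad\text{a.s.}$$

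This law can fail for $a=3$. No tail condition and no Markov property is needed.

The proof combines Lindeberg's method with a covariance inequality for large families of kernels.

*AMS subject classifications.* 62G07, 60F15, 62M09.

*Key words and phrases.* Density estimation, continuous time, parametric rate, strong mixing, law of the iterated logarithm.

## 1. Introduction

Consider a stationary $\mathbb R^d$-valued process observed on $[0,T]$, and a kernel estimator $f_T$ of its marginal density $f$. Castellana and Leadbetter [8] found a local irregularity condition under which the variance of $f_T(x)$ is $O(1/T)$.

Bosq ([5], Proposition 4.3) obtained an almost sure uniform counterpart. He took $d=1$, a twice differentiable $f$ and the bandwidth $T^{-1/4}$, and he added geometric strong mixing and a tail condition. His conclusion is that, for every iterated logarithm $\ln_k$,

$$\sup_{x\in\mathbb R}|f_T(x)-f(x)|=o\big(\ln_kT\,(\ln T/T)^{1/2}\big)\quad\text{a.s.}\tag{1.1}$$

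Almost sure bounds of order $(\ln T/T)^{1/2}$, again under geometric mixing, appear in [4] and [6]. A bound of that order on the supnorm risk over bounded sets is given in [14] for real Markov processes that are exponentially $\beta$-mixing.

The logarithm is known to be superfluous in two situations. At a fixed point, the local time estimator obeys a law of the iterated logarithm [7]. For scalar ergodic diffusions, stochastic calculus gives uniform central limit theorems [20, 2]. We know of no work that determines the uniform rate for general mixing processes under the Castellana–Leadbetter condition.

We do so by showing that the supnorm error has the same almost sure upper limits as its Gaussian analogue. In the setting of [5], without the tail condition and with mixing coefficients $O(u^{-a})$, $a>3$, this has three consequences.

1. If the asymptotic variance is not identically zero, the exact order of the error, in the sense of the upper limit, is $T^{-1/2}(m_T+(\ln\ln T)^{1/2})$. Here $m_T$ is the mean of an explicit Gaussian supremum.
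2. The error is $O((\ln T/T)^{1/2})$ on $\mathbb R$ and $o((\ln T/T)^{1/2})$ on bounded sets.
3. Under a logarithmic continuity condition on the long run covariance, the error obeys a law of the iterated logarithm with an explicit constant.

These results are proved in $\mathbb R^d$ for bandwidths $T^{-\gamma}$ with $\gamma d<1/2$, under corresponding mixing and bias conditions.

We also give converses. No estimator improves either bound in item 2. Item 3 can fail for $a=3$, and (1.1) can fail for $a<3$. For $d\ge2$ and bandwidth $T^{-1/4}$, (1.1) can fail even under geometric mixing.

Gaussian comparison through a smoothed maximum goes back to Chatterjee [10] and to Chernozhukov, Chetverikov and Kato [11], who treated kernel estimators for independent data in [12]. Versions for dependent data use $\beta$-mixing [13], physical dependence [21] or stretched exponential strong mixing [9]. To reach the critical polynomial rate of strong mixing, we combine that device with Lindeberg's method in the manner of Rio [18], and with the Fourier representation of the kernel used by Parzen [17] and Bierens [3].

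Section 2 fixes the framework and Section 3 states three lemmas. The rates are given in Section 4 and their optimality in Section 5. All proofs are in Section 6.

## 2. Notation and assumptions

Let $(X_t,\ t\in\mathbb R)$ be measurable and strictly stationary, with values in $\mathbb R^d$ and marginal density $f$. We suppose that $(X_0,X_u)$ has a density for each $u>0$, jointly measurable in $(u,x,y)$, and we set

$$g_u(x,y)=f_{(X_0,X_u)}(x,y)-f(x)f(y).$$

The strong mixing coefficient $\alpha(u)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge u)$. All $\sigma$-fields are completed. We write $|x|$ for the maximum norm, and $C$ for constants that may change from line to line.

Let $K=K_0^{\otimes d}$, where $K_0$ is Lipschitz, vanishes outside $[-1,1]$ and has integral 1. Fix $h_*,\gamma>0$ and put $h_T=h_*T^{-\gamma}$ and $\kappa=\gamma d$. The estimator is

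$$f_T(x)=\frac1T\int_0^TK_{h_T,x}(X_t)\,dt,\qquad K_{h,x}(y)=h^{-d}K\Big(\frac{x-y}h\Big).$$

Fix a nonempty set $\Delta\subset\mathbb R^d$, let $\|\cdot\|_\Delta$ be the supnorm over $\Delta$, and write

$$R_T=\sqrt T\,\|f_T-f\|_\Delta,\qquad \lambda_T=(2\ln\ln T)^{1/2}.$$

Under Assumption A below we may define

$$\Gamma(x,y)=\int_0^\infty\big(g_u(x,y)+g_u(y,x)\big)du,\qquad\sigma^2=\sup_{x\in\Delta}\Gamma(x,x),$$

$$\omega(\delta)^2=\sup\big\{|\Gamma(y,z)-\Gamma(x,x)|:\ x\in\Delta,\ |y-x|\le\delta,\ |z-x|\le\delta\big\}.$$

Our assumptions are as follows.

**A.** The density $f$ is bounded, each $g_u$ is continuous at every point of the diagonal, and $\Lambda=2\int_0^\infty\|g_u\|_\infty\,du<\infty$.

**B.** $\kappa<1/2$, and $\alpha(u)=O(u^{-a})$ for some $a>a_\kappa=(1+2\kappa)/(1-2\kappa)$.

**C.** $\|Ef_T-f\|_\Delta=O(T^{-1/2})$.

**D.** Either $\omega(0+)=0$, or $\Delta=\mathbb R^d$ and $K\ge0$.

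*Comments on assumptions.* Assumption A is the Castellana–Leadbetter condition in the form used for (1.1). By dominated convergence it makes $\Gamma$ continuous at every point of the diagonal. Hence $\omega(0+)=0$ whenever $\Delta$ is bounded.

In [5], $d=1$, $\gamma=1/4$, $K_0$ is a symmetric density and $f''$ is bounded. Then C holds, D holds for $\Delta=\mathbb R$, and B reads $a>3$.

In general C holds if $f$ has bounded derivatives of order $s$, the moments of $K_0$ of orders $1,\dots,s-1$ vanish, and $\gamma\ge1/(2s)$. This is compatible with B when $s>d$.

*The Gaussian model.* Assume A and B. For bounded Borel functions $\psi,\psi'$ put $\bar\psi=\psi-E\psi(X_0)$ and

$$S_t(\psi)=\int_0^t\bar\psi(X_s)\,ds,\qquad \Gamma[\psi,\psi']=\int_{\mathbb R}\operatorname{Cov}(\psi(X_0),\psi'(X_u))\,du.$$

For integrable functions, $\Gamma[\psi,\psi']=\iint\psi(x)\psi'(y)\Gamma(x,y)\,dx\,dy$. The form $\Gamma[\cdot,\cdot]$ is positive semidefinite, being the limit of $t^{-1}\operatorname{Cov}(S_t(\psi),S_t(\psi'))$.

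Let $W_t(\psi)$ be a centered Gaussian process, independent of $X$, with covariance $\min(t,t')\,\Gamma[\psi,\psi']$. We take $W_t(K_{h,x})$ continuous in $(t,h,x)$, which is possible by Kolmogorov's criterion and (6.2), (6.3) below. Define

$$\tilde f_T(x)=Ef_T(x)+T^{-1}W_T(K_{h_T,x}),\qquad\tilde R_T=\sqrt T\,\|\tilde f_T-f\|_\Delta,$$

$$m_T=E\sup_{x\in\Delta}|W_1(K_{h_T,x})|.$$

## 3. Preliminary results

We say that real functions $\psi_1,\dots,\psi_p$ have *mass at most $N$* if

$$\psi_j(y)=\int e_j(\xi)\,e(\xi,y)\,\nu(d\xi),\tag{3.1}$$

where $\nu$ is a measure of total mass at most $N$, and $e_j$, $e$ are measurable complex functions of modulus at most 1. The property is preserved if functions are repeated or multiplied by constants in $[-1,1]$.

**LEMMA 3.1.** (i) *Let $(\psi_j)$ have mass at most $N$. Let $U_j$, $U_{jk}$ be real $\sigma(X_t,t\le t_0)$-measurable variables with $\sum|U_j|\le1$ and $\sum|U_{jk}|\le1$. Then, for $s,t\ge t_0+u$,*

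$$\Big|\sum_j\operatorname{Cov}(U_j,\bar\psi_j(X_t))\Big|\le32N\alpha(u),\qquad\Big|\sum_{j,k}\operatorname{Cov}(U_{jk},\bar\psi_j(X_s)\bar\psi_k(X_t))\Big|\le64N^2\alpha(u).$$

(ii) *Any $p\ge2$ kernels $K_{h_j,x_j}$ with $h_j\ge h$ have mass at most $C(h^{-1}\ln p)^d$. Indicators of disjoint Borel sets have mass at most 1.*

The second lemma is the main tool. It is uniform over time windows and needs no lower bound on variances. Put

$$v(\psi)=\int_{\mathbb R}|\operatorname{Cov}(\psi(X_0),\psi(X_u))|\,du.$$

**LEMMA 3.2.** *Under* A *and* B *there is $c\in(0,1/2-\kappa)$ such that the following holds for every $r>0$ and all $T\ge T_0(r)$. Let $\psi_1,\dots,\psi_p$, with $p\le T^r$, have mass at most $T^{\kappa+c}$ and satisfy $v(\psi_j)\le T^c$. Let $0\le s_j\le t_j\le T$ and $z_j\in\mathbb R$. Put*

$$M=\max_j\big\{T^{-1/2}(S_{t_j}-S_{s_j})(\psi_j)+z_j\big\},$$

*and define $\tilde M$ likewise with $W$ in place of $S$. Then*

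$$P(M>T^{-c})\le P(\tilde M>0)+T^{-c},\qquad P(\tilde M>T^{-c})\le P(M>0)+T^{-c}.$$

The third lemma bounds the Gaussian field over the whole space.

**LEMMA 3.3.** *Assume* A *and* B. *Let $T\ge2$ and $s\ge1/T$. Let $\mathcal V$ be the set of all variables*

$$V=\theta W_t(K_{h,x})-\theta'W_{t'}(K_{h',x'})$$

*with $\theta,\theta'\in[0,1]$, $t,t'\in[0,T]$, $h,h'\in[1/T,1]$, $|x-x'|\le1$ and $EV^2\le s^2$. Then*

$$P\Big(\sup_{\mathcal V}|V|>s\big(C\sqrt{\ln T}+u\big)\Big)\le2e^{-u^2/2},\qquad u\ge0,$$

*where $C$ does not depend on $T$ or $s$. In particular $E\sup_{\mathcal V}|V|\le Cs\sqrt{\ln T}$.*

## 4. Density estimation

Our main result is an invariance principle for the supnorm error. Limits are taken as $T\to\infty$ through real values.

**PROPOSITION 4.1.** *Assume* A *and* B. *Let $b_T$ and $b'_T$ be locally bounded deterministic functions, with $b'_T\ge(\ln T)^{-r}$ for some $r$. Then*

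$$\limsup\frac{R_T-b_T}{b'_T}\qquad\text{and}\qquad\limsup\frac{\tilde R_T-b_T}{b'_T}$$

*are almost surely equal to one and the same constant in $[-\infty,\infty]$.*

Gaussian computations then give the exact rate.

**PROPOSITION 4.2.** *Under* A, B *and* C,

$$0\le\limsup\frac{R_T-m_T}{\lambda_T}<\infty\quad\text{a.s.}\tag{4.1}$$

*If* D *also holds, then*

$$\limsup\frac{R_T-3m_T}{\lambda_T}\le\sigma\le\limsup\frac{R_T}{\lambda_T}\quad\text{a.s.}\tag{4.2}$$

*If moreover $\sigma>0$, there is a constant $c_0\in[1/2,3]$ such that*

$$\limsup\frac{\sqrt T\,\|f_T-f\|_\Delta}{m_T+\sigma\lambda_T}=c_0\quad\text{a.s.},\tag{4.3}$$

*and $c_0=1$ if $m_T/\lambda_T$ tends to $0$ or to $\infty$.*

The size of $m_T$ is controlled by the continuity of $\Gamma$.

**PROPOSITION 4.3.** *Under* A, B *and* C, *for large $T$,*

$$m_T\le C\Big(1+\int_0^{\sqrt{\ln(1/h_T)}}\omega(e^{-s^2})\,ds\Big),\tag{4.4}$$

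*and the following statements hold almost surely.*

(i) $\|f_T-f\|_\Delta=O((\ln T/T)^{1/2})$.

(ii) *If $\omega(0+)=0$, in particular if $\Delta$ is bounded, then $\|f_T-f\|_\Delta=o((\ln T/T)^{1/2})$.*

(iii) *If $\omega(\delta)^2\ln\delta^{-1}\ln\ln\delta^{-1}\to0$ as $\delta\to0$, then*

$$\limsup\Big(\frac T{2\ln\ln T}\Big)^{1/2}\|f_T-f\|_\Delta=\sigma.\tag{4.5}$$

Part (i) already contains (1.1). As an illustration of (iii), let $X$ be a real Gaussian process whose correlation $\rho$ satisfies $|\rho(u)|<1$ for $u>0$ and

$$\int_0^\infty|\rho(u)|\,(1-\rho(u)^2)^{-(1+\epsilon)/2}du<\infty\quad\text{for some }\epsilon\in(0,1).$$

Up to a constant, the integrand bounds the $\epsilon$-Hölder norm of $g_u$. So A holds and $\Gamma$ is Hölder continuous. With the kernel and bandwidth of [5], (4.5) therefore holds on $\mathbb R$ as soon as $\alpha(u)=O(u^{-a})$ for some $a>3$.

## 5. Optimality

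Call a process *regular* if it has the following properties:

- it satisfies A;
- $f$ has bounded continuous derivatives of orders one and two, and decreases along rays outside a ball;
- $E\sup_{0\le t\le1}|X_t|<\infty$.

A real regular process with geometric mixing satisfies the hypotheses of (1.1).

We first show that parts (i) and (ii) of Proposition 4.3 cannot be improved by changing the estimator.

**PROPOSITION 5.1.** *Let $d=1$, and let $\hat f_T$ be any estimator based on $(X_t,\ 0\le t\le T)$.*

(i) *There is a regular process with $\alpha(1)=0$ for which*

$$\limsup\,(T/\ln T)^{1/2}\|\hat f_T-f\|_{\mathbb R}>0\quad\text{a.s.}$$

(ii) *For every positive function $\varepsilon_T\to0$, there is a regular process with $\alpha(1)=0$ for which*

$$\limsup\,\varepsilon_T^{-1}(T/\ln T)^{1/2}\|\hat f_T-f\|_{[-1,1]}=\infty\quad\text{a.s.}$$

We next examine the two inequalities in Assumption B.

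**PROPOSITION 5.2.** *Let $\Delta=\mathbb R^d$. In each case below there is a regular process with the stated properties, for which $\Gamma$ is Hölder continuous and $f$ has bounded derivatives of all orders.*

(i) *If $\kappa<1/2$: $\alpha(u)=O(u^{-a_\kappa})$ and $\limsup R_T/(\ln T)^{1/2-\kappa}>0$ a.s.*

(ii) *If $\kappa<1/2$ and $a<a_\kappa$: $\alpha(u)=O(u^{-a})$ and $\limsup R_T/T^\epsilon>0$ a.s. for some $\epsilon>0$.*

(iii) *If $\kappa\ge1/2$: $\alpha$ decays geometrically and $\limsup R_T/\ln T>0$ a.s.*

Take $K_0$ symmetric and $\gamma=1/4$, so that C holds in these examples. For $d=1$, the law (4.5) can then fail at $a=3$, and (1.1) can fail for every $a<3$. For $d\ge2$ we have $\kappa\ge1/2$, so the restriction $d=1$ in (1.1) cannot be dropped.

## 6. Proofs

We use three classical results. The first is Ibragimov's inequality [16]: $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$ for real variables whose $\sigma$-fields have mixing coefficient $\alpha$.

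For the other two, let $\zeta$ be the supremum of the absolute values of a separable centered Gaussian family. Suppose the variances are at most $s^2$ and the $L^2$ covering numbers are $\mathcal N(\varepsilon)$. Dudley's bound and, when it is finite, the Borell–Tsirelson–Ibragimov–Sudakov inequality (see [1]) state that

$$E\zeta\le C\int_0^s\sqrt{\ln(1+\mathcal N(\varepsilon))}\,d\varepsilon,\qquad P\big(\pm(\zeta-E\zeta)>su\big)\le e^{-u^2/2}.\tag{6.1}$$

Both $S_t(\psi)$ and $W_t(\psi)$ have variance at most $t\,v(\psi)$. With $q=P(\psi(X_0)\ne0)$, Assumptions A and B give

$$v(\psi)\le\Lambda\|\psi\|_1^2,\qquad v(\psi)\le2\|\psi\|_\infty^2\int_0^\infty\min(q,4\alpha(u))\,du\le C\|\psi\|_\infty^2\,q^{1-1/a}.\tag{6.2}$$

Since $K$ is Lipschitz with compact support, the function $\psi=K_{h,x}-K_{h',x'}$ with $h\le h'$ satisfies

$$\|\psi\|_\infty\le Ch^{-d-1}(h'-h+|x-x'|),\qquad\|\psi\|_1\le Ch'^d\|\psi\|_\infty.\tag{6.3}$$

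**PROOF OF LEMMA 3.1.** (i) Put $\bar e(\xi,y)=e(\xi,y)-Ee(\xi,X_0)$ and extend the covariance bilinearly to complex variables. The first sum equals

$$\int\operatorname{Cov}\Big(\sum_jU_je_j(\xi),\ \bar e(\xi,X_t)\Big)\nu(d\xi).$$

The two arguments are bounded by 1 and 2. Ibragimov's inequality for their real and imaginary parts gives the first bound. For the second, integrate the covariance of $\sum U_{jk}e_j(\xi)e_k(\xi')$ and $\bar e(\xi,X_s)\bar e(\xi',X_t)$ against $\nu\otimes\nu$.

(ii) As $K_0'\in L^1\cap L^2$, we have $|\hat K_0(\xi)|\le C/(1+|\xi|)$. By Plancherel and Cauchy–Schwarz, also $\int_{|\xi|>r}|\hat K_0|\le Cr^{-1/2}$. Hence

$$\int\max_j|\hat K_0(h_j\xi)|\,d\xi\le\int_{|\xi|\le p^2/h}\frac{C\,d\xi}{1+h|\xi|}+\frac ph\int_{|\xi|>p^2}|\hat K_0|\le\frac{C\ln p}h.$$

Fourier inversion gives (3.1) with $\nu(d\xi)=\prod_{l=1}^d\max_j|\hat K_0(h_j\xi_l)|\,d\xi$.

For disjoint sets $A_j$, let $J=j$ on $A_j$ and $J=0$ elsewhere. Then $1_{A_j}(y)=\int_0^1e^{2\pi i\xi(J(y)-j)}d\xi$. □

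**PROOF OF LEMMA 3.2.** By B we can choose $0<c\le1/40$ with $10(a+1)c\le a(1/2-\kappa)-(1/2+\kappa)$. Put

$$N=T^{\kappa+c},\qquad V=T^c,\qquad n=\lceil T^{1/2+\kappa+10c}\rceil,\qquad L=T/n,$$

$$\varepsilon=2NLT^{-1/2},\qquad\ell=T^{5c},\qquad\eta=T^{-c}/4,\qquad\beta=\eta^{-1}\ln(3p).$$

For large $T$,

$$\varepsilon\le2T^{-9c},\qquad n\varepsilon L^{-a}\le CT^{-9c},\qquad\beta\le CT^c\ln T,\qquad\beta\varepsilon\le1.\tag{6.4}$$

(i) *Smoothing the time windows.* For $i\in\mathbb Z$ let

$$w_{ij}=\min\Big\{1,\frac{\operatorname{dist}(iL,\mathbb R\setminus[s_j,t_j])}{\ell L}\Big\},\qquad\xi_{ij}=T^{-1/2}\int_{(i-1)L}^{iL}\bar\psi_j(X_t)\,dt.$$

Then $w_{ij}=0$ for $i\le0$, $|w_{ij}-w_{i-1,j}|\le1/\ell$, $|\xi_{ij}|\le\varepsilon$ and $E\xi_{ij}^2\le V/n$. Define vectors $B_i$ and, for $i\ge1$, $G_i$ in $\mathbb R^p$ by

$$B_{ij}=w_{ij}\xi_{ij},\qquad G_{ij}=w_{ij}T^{-1/2}(W_{iL}-W_{(i-1)L})(\psi_j).$$

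Let $U_i=\sum_{m\le i}B_m$ and $\tilde U=\sum_{i=1}^nG_i$.

The step function $t\mapsto w_{\lceil t/L\rceil,j}$ differs from $1_{[s_j,t_j]}$ by at most 1, on a set of measure at most $4(\ell+1)L$. Therefore

$$|M-\max_j(U_{nj}+z_j)|\le4(\ell+1)\varepsilon\le\eta.$$

On the Gaussian side the error in each coordinate has variance at most $4(\ell+1)V/n\le CT^{-14c}$. By a union bound, $|\tilde M-\max_j(\tilde U_j+z_j)|\le\eta$ outside an event of probability $o(T^{-c})$.

(ii) *Smoothing the maximum.* Let $\Phi(y)=\beta^{-1}\ln\sum_je^{\beta(y_j+z_j)}$, so that $0\le\Phi(y)-\max_j(y_j+z_j)\le\eta$. Take a smooth $\chi:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,2\eta]$ and to 1 on $[3\eta,\infty)$, with $|\chi^{(k)}|\le C\eta^{-k}$ for $k\le3$. Then $F=\chi\circ\Phi$ satisfies

$$1\{\max_j(y_j+z_j)>3\eta\}\le F(y)\le1\{\max_j(y_j+z_j)>\eta\}.$$

By step (i), both assertions of the lemma will follow from

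$$EF(U_n)-EF(\tilde U)=o(T^{-c}).\tag{6.5}$$

The numbers $\pi_j=\partial_j\Phi$ form a probability vector. They satisfy $\partial_k\pi_j=\beta\pi_j(\delta_{jk}-\pi_k)$ and $\pi_j(y)\le e^{2\beta|y-y'|}\pi_j(y')$. Set

$$F_i(y)=EF\Big(y+\sum_{i<m\le n}G_m\Big),\qquad\pi_{ij}(y)=E\pi_j\Big(y+\sum_{i<m\le n}G_m\Big).$$

By the chain rule, the absolute values of all partial derivatives of $F_i$ of order $k\le3$ sum to at most $C\beta^k$. Using also Hölder's inequality for the weights $\pi_j$, we get, for $u_j\ge0$ and $|y-y'|\le4\varepsilon$,

$$\sum_{j,k,l}|\partial_{jkl}F_i(y)|\,u_ju_ku_l\le C\beta^3\sum_j\pi_{ij}(y')u_j^3.\tag{6.6}$$

(iii) *Replacing one block.* The left side of (6.5) is the sum over $1\le i\le n$ of

$$EF_i(U_{i-1}+B_i)-EF_i(U_{i-1}+G_i).$$

Fix $i$ and let $H=D^2F_i(U_{i-3})$. Expand $F_i$ around $U_{i-1}$, expand $DF_i(U_{i-1})$ around $U_{i-2}$, and replace both Hessians by $H$. This gives

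$$F_i(U_{i-1}+B_i)-F_i(U_{i-1})=DF_i(U_{i-2})[B_i]+H[B_{i-1}+\tfrac12B_i,\,B_i]+\varrho_i.$$

The remainder $\varrho_i$ consists of four third derivatives at points within $4\varepsilon$ of $U_{i-4}$. They are applied to vectors whose $j$th coordinates are bounded by $|B_{i-2,j}|+|B_{i-1,j}|+|B_{ij}|$. By (6.6),

$$|\varrho_i|\le C\beta^3\varepsilon\sum_{m=i-2}^i\sum_j\pi_{ij}(U_{i-4})B_{mj}^2.$$

In each term of the last two displays, a time gap of length $L$ separates the coefficient from the blocks it multiplies. Lemma 3.1(i), integrated over the blocks, yields

$$|E\,DF_i(U_{i-2})[B_i]|\le C\beta\varepsilon L^{-a},\qquad E|\varrho_i|\le C\beta^3\varepsilon\,(V/n+\varepsilon^2L^{-a}),$$

$$\Big|E\,H[B_{i-1}+\tfrac12B_i,B_i]-\tfrac12\sum_{j,k}(EH_{jk})\Sigma'_{jk}\Big|\le C\beta^2\varepsilon^2L^{-a}.$$

Here $\Sigma'_{jk}=E(B_{ij}B_{ik}+B_{i-1,j}B_{ik}+B_{ij}B_{i-1,k})$.

The vector $G_i$ is independent of $X$. Its covariances $\Sigma_{jk}=w_{ij}w_{ik}\Gamma[\psi_j,\psi_k]/n$ are bounded by $V/n$, and $E|G_i|^3\le C(V\ln(3p)/n)^{3/2}$. Expanding around $U_{i-1}$ and replacing the Hessian by $H$, we obtain

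$$\Big|EF_i(U_{i-1}+G_i)-EF_i(U_{i-1})-\tfrac12\sum_{j,k}(EH_{jk})\Sigma_{jk}\Big|\le C\beta^3\Big(\frac{\varepsilon V}n+\Big(\frac{V\ln T}n\Big)^{3/2}\Big).$$

It remains to compare $\Sigma'$ with $\Sigma$. Replacing the weights $w_{i-1,\cdot}$ by $w_{i,\cdot}$ changes $\Sigma'_{jk}$ by at most $2V/(n\ell)$. By stationarity the result is

$$\frac{w_{ij}w_{ik}}T\int_0^L\int_{-L}^{2L}\operatorname{Cov}(\psi_j(X_s),\psi_k(X_t))\,dt\,ds.$$

This differs from $\Sigma_{jk}$ by at most $8N^2LT^{-1}\int_L^\infty\alpha(u)\,du\le C\varepsilon^2L^{-a}$.

Summing over $i$ and using $\beta\varepsilon\le1$, we find

$$|EF(U_n)-EF(\tilde U)|\le C\Big(\beta n\varepsilon L^{-a}+\beta^3\varepsilon V+\frac{\beta^2V}\ell+\frac{\beta^3(V\ln T)^{3/2}}{\sqrt n}\Big).$$

By (6.4) this is $O(T^{-2c}\ln^2T)$, which proves (6.5). □

**PROOF OF LEMMA 3.3.** Partition $\mathbb R^d$ into unit lattice cubes. For each cube $Q$, let $Q^*$ be the block of $5^d$ cubes centered at $Q$. The numbers $P(X_0\in Q^*)$ sum to $5^d$. Add a positive summable sequence to them and arrange the results in decreasing order. This gives an enumeration $Q_1,Q_2,\dots$ with

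$$P(X_0\in Q_i^*)\le C/i.\tag{6.7}$$

Let $\zeta_i$ be the supremum of $|V|$ over the elements of $\mathcal V$ with $x\in Q_i$. Both kernels are then supported in $Q_i^*$. By (6.2), the standard deviations are at most

$$s_i=\min(s,\ CT^{d+1/2}i^{-\vartheta}),\qquad\vartheta=(1-1/a)/2>0.$$

By (6.2) and (6.3), the map from the parameters to $V\in L^2$ is $\frac12$-Hölder, with a constant polynomial in $T$. So $\ln(1+\mathcal N(\varepsilon))\le C\ln(T(1+1/\varepsilon))$, uniformly in $i$. Now (6.1) gives $E\zeta_i\le Cs_i\sqrt{\ln(Ti)}$ and

$$P\Big(\zeta_i>s_i\big(C\sqrt{\ln(Ti)}+2\sqrt{\ln i}+u\big)\Big)\le i^{-2}e^{-u^2/2}.$$

Finally, $s_i\sqrt{\ln(Ti)}\le Cs\sqrt{\ln T}$ for all $i$. This is clear for $i\le T^r$ with $r$ fixed. For $i>T^r$ and $r$ large, the left side is at most $CT^{d+1/2}i^{-\vartheta/2}\le C/T\le Cs$. Summing over $i$ completes the proof. □

**PROOF OF PROPOSITION 4.1.** For large $n$ put

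$$T_n=e^{n^2},\quad I_n=[T_n,T_{n+1}],\quad\tau=T_{n+1},\quad s_n=2T_{n-1},\quad\eta_n=e^{-n/2}.$$

Then $\tau/T_n=\tau^{o(1)}$ and $\tau^{-c}=o(\eta_n)$, where $c$ comes from Lemma 3.2. Call a sequence of events *negligible* if their probabilities are summable in $n$. Write

$$Y_T(x)=T^{-1/2}S_T(K_{h_T,x}),\qquad\tilde Y_T(x)=T^{-1/2}W_T(K_{h_T,x}).$$

(i) *The tails.* With the cubes of (6.7), let $O_n=\bigcup_{i>\tau^{r_1}}Q_i$, where $r_1$ is a large constant. For $T\in I_n$ and $x\in O_n$, (6.2) shows that $\tilde Y_T(x)$ has standard deviation at most $1/\tau$. By Lemma 3.3,

$$\sup_{T\in I_n,\,x\in O_n}|\tilde Y_T(x)|\le\eta_n\tag{6.8}$$

outside negligible events.

For such $T$ and $x$, the support of $K_{h_T,x}$ lies in $5^d$ cubes, each of probability at most $q=C\tau^{-r_1}$. List all cubes of probability at most $q$ and group them in order, closing a group as soon as its probability exceeds $q$. This produces at most $1+1/q$ disjoint sets $A_j$, each of probability at most $2q$.

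Let $\psi_j=\tau^{\kappa+c}1_{A_j}$. For large $n$, the function $T^{-1/2}|K_{h_T,x}|$ is bounded by $5^{-d}\tau^{-1/2}$ times a sum of at most $5^d$ of the $\psi_j$. Hence

$$|Y_T(x)|\le\tau^{-1/2}\max_j\big(S_\tau(\psi_j)+2\tau E\psi_j(X_0)\big)\le\tau^{-1/2}\max_jS_\tau(\psi_j)+4\tau q.$$

If $r_1$ is large, then $4\tau q\le1/\tau$ and, by (6.2), $v(\psi_j)\le\tau^{-2}$. The events $\{\tau^{-1/2}\max_jW_\tau(\psi_j)>\tau^{-c}\}$ are then negligible by a union bound. By Lemmas 3.1(ii) and 3.2, so are the events $\{\tau^{-1/2}\max_jS_\tau(\psi_j)>2\tau^{-c}\}$. Thus (6.8) also holds for $Y$ outside negligible events.

(ii) *Discretization.* Cover $I_n\times O_n^c$ by a grid of mesh $\tau^{-r_2}$, and let $(T',x')$ be a grid point nearest to $(T,x)$. The number of grid points is polynomial in $\tau$.

If $r_2$ is large, (6.2) and (6.3) show that $|Y_T(x)-Y_{T'}(x')|\le1/\tau$, and that $\tilde Y_T(x)-\tilde Y_{T'}(x')$ has standard deviation at most $1/\tau$. By Lemma 3.3, the latter differences are uniformly at most $\eta_n/2$ outside negligible events.

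(iii) *Removing the initial segment.* Consider the functions $\pm(\tau/T')^{1/2}K_{h_{T'},x'}$ for all grid points, together with the zero function. They have mass at most $\tau^{\kappa+o(1)}$ by Lemma 3.1(ii), and $v\le\tau^{o(1)}$ by (6.2). So Lemma 3.2 applies to them with horizon $\tau$.

The variables $T'^{-1/2}W_{s_n}(K_{h_{T'},x'})$ have variance at most $Cs_n/T_n\le Ce^{-2n}$. Outside negligible events they are all bounded in absolute value by $\eta_n/4$. By Lemma 3.2, the same holds for $S$ with the bound $\eta_n/2$.

For $T\in I_n$ define

$$Y_T^*(x)=T'^{-1/2}(S_{T'}-S_{s_n})(K_{h_{T'},x'})\quad\text{if }x\notin O_n,\qquad Y_T^*(x)=0\quad\text{if }x\in O_n,$$

and define $\tilde Y^*$ likewise. By the Borel–Cantelli lemma, almost surely for large $n$,

$$\sup_{T\in I_n,\,x}|Y_T(x)-Y_T^*(x)|\le\eta_n,\qquad\sup_{T\in I_n,\,x}|\tilde Y_T(x)-\tilde Y_T^*(x)|\le\eta_n.\tag{6.9}$$

(iv) *Transfer.* For a locally bounded function $b$, set

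$$M_n=\sup_{T\in I_n,\,x\in\Delta}\Big(\big|Y_T^*(x)+\sqrt T\,(Ef_T(x)-f(x))\big|-b_T\Big),$$

and define $\tilde M_n$ likewise. For each sign, take the supremum of the deterministic terms over each grid cell and over $I_n\times O_n$. This writes $M_n$ and $\tilde M_n$ as the maxima of Lemma 3.2, with common finite constants $z_j$ and the functions of step (iii).

The variable $M_n$ depends only on the path over $[s_n,T_{n+1}]$, and $s_{n+2}-T_{n+1}=T_{n+1}$. So the events $E_n=\{M_n>\eta_n\}$ satisfy

$$P\Big(\bigcap_{k\ge0}E_{n+2k}^c\Big)\le\prod_{k\ge0}P(E_{n+2k}^c)+\sum_{m>n}\alpha(T_m).$$

If $\sum P(E_n)=\infty$, the product vanishes for all $n$ of one parity. Letting $n\to\infty$, we see that $E_n$ occurs infinitely often a.s. The same implication holds for $\tilde M_n$, by independence of increments.

Suppose that, with positive probability, $R_T\le b_T$ for all large $T$. By (6.9), with positive probability only finitely many $E_n$ occur. Hence $\sum P(E_n)<\infty$, and Lemma 3.2 gives $\sum P(\tilde M_n>2\eta_n)<\infty$. By (6.9) again, almost surely $\tilde R_T\le b_T+3\eta_n$ on $I_n$ for all large $n$. The argument also works with $R$ and $\tilde R$ exchanged.

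Let $\mathcal L$ and $\tilde{\mathcal L}$ be the two upper limits in the proposition. Apply the preceding paragraph to $b_T+\theta b'_T$, $\theta\in\mathbb R$, and note that $\eta_n=o(b'_T)$ on $I_n$. We find that $P(\mathcal L<\theta)>0$ implies $\tilde{\mathcal L}\le\theta$ a.s., and symmetrically. Therefore

$$\operatorname{ess\,sup}\tilde{\mathcal L}\le\operatorname{ess\,inf}\mathcal L\le\operatorname{ess\,sup}\mathcal L\le\operatorname{ess\,inf}\tilde{\mathcal L}.\qquad\square$$

**PROOF OF PROPOSITION 4.2.** Lemma 3.3 gives $m_T\le C\sqrt{\ln T}$. By Proposition 4.1 and Assumption C, it suffices to prove the assertions with $R_T$ replaced by $\zeta_T=\|\tilde Y_T\|_\Delta$. Note that $E\zeta_T=m_T$.

(i) *Variances.* By continuity at the diagonal, $\operatorname{Var}\tilde Y_T(x)\to\Gamma(x,x)$ for each $x$. Under D,

$$\limsup_T\ \sup_{x\in\Delta}\operatorname{Var}\tilde Y_T(x)\le\sigma^2.\tag{6.10}$$

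In the first case of D, the variance is at most $\sigma^2+\|K\|_1^2\,\omega(h_T)^2$. In the second, apply Cauchy–Schwarz to $\Gamma[K_{h,y},K_{h,z}]$ and let $h\to0$. This gives $|\Gamma(y,z)|\le\sigma^2$ at Lebesgue points, and (6.10) follows since $K\ge0$.

Also, by (6.2) and (6.3),

$$\operatorname{Var}\big(\tilde Y_{T'}(x)-\tilde Y_T(x)\big)\le C(T'-T)/T,\qquad T\le T'\le2T.\tag{6.11}$$

(ii) *Upper bounds.* Fix $r\in(1,2]$ and $\epsilon>0$. Let $\mathcal G_k$ consist of $k+1$ equally spaced points spanning $[r^k,r^{k+1}]$. On this interval $\lambda_T^2\sim2\ln k$.

Apply (6.11) and Lemma 3.3 with $s=Ck^{-1/2}$ and $u=\sqrt k$. They show that moving $T$ to the nearest point of $\mathcal G_k$ changes $m_T$ by $O(1)$, and changes $\zeta_T$ by $O(1)$ a.s. So we need only consider $T\in\mathcal G_k$.

Let $t_k$ minimize $m_T$ over $\mathcal G_k$. By (6.1), (6.11) and a union bound over $\mathcal G_k$, almost surely for large $k$ and all $T\in\mathcal G_k$,

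$$\zeta_T\le m_T+C\lambda_T,\qquad\|\tilde Y_T-\tilde Y_{t_k}\|_\Delta\le m_T+m_{t_k}+C\sqrt{r-1}\,\lambda_T,$$

where $C$ does not depend on $r$. The first inequality is the upper bound in (4.1).

Under D, (6.1) and (6.10) give $\zeta_{t_k}\le m_{t_k}+(\sigma+\epsilon)\lambda_{t_k}$ for large $k$, almost surely. Since $m_{t_k}\le m_T$,

$$\zeta_T\le3m_T+(\sigma+2\epsilon+C\sqrt{r-1})\lambda_T.$$

Letting $\epsilon\downarrow0$ and $r\downarrow1$ proves the first half of (4.2).

(iii) *Lower bounds.* Fix $x\in\Delta$ and a large $r$. Split $\tilde Y_{r^k}(x)$ into the contributions of $W$ over $[r^{k-1},r^k]$ and over $[0,r^{k-1}]$. The former are independent in $k$, with variances tending to $(1-1/r)\Gamma(x,x)$. The latter have variances tending to $\Gamma(x,x)/r$. The two Borel–Cantelli lemmas give

$$\limsup\zeta_T/\lambda_T\ge\Gamma(x,x)^{1/2}\big(\sqrt{1-1/r}-\sqrt{1/r}\big)\quad\text{a.s.}$$

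Letting $r\to\infty$ and optimizing over $x$ proves the second half of (4.2).

By (6.1), $(\zeta_T-m_T)/\lambda_T\to0$ in probability. So every sequence of times tending to infinity has a subsequence along which this convergence is almost sure. This gives the lower bound in (4.1).

The same remark gives $c_0\ge1/2$ if $m_T\ge\sigma\lambda_T$ along some sequence. Otherwise $m_T+\sigma\lambda_T\le2\sigma\lambda_T$ eventually, and $c_0\ge1/2$ follows from (4.2). The remaining claims on $c_0$ follow directly from (4.1) and (4.2). □

**PROOF OF PROPOSITION 4.3.** Let $\delta_j=\exp(-2^j)$, and let $J$ be the largest integer with $\delta_J\ge h_T$. Then

$$K_{h_T,x}=K_{\delta_1,x}+\sum_{j=1}^J\psi_{j,x},\qquad\psi_{j,x}=K_{\max(\delta_{j+1},h_T),x}-K_{\delta_j,x}.$$

The function $\psi_{j,x}$ has integral zero and is supported within $\delta_j$ of $x$. So $\Gamma[\psi_{j,x},\psi_{j,x}]\le C\omega(\delta_j)^2$ for $x\in\Delta$. Lemma 3.3, applied to the $j$th term with $1/\delta_{j+1}$ in place of $T$, gives

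$$m_T\le C+C\sum_{j=1}^J2^{j/2}\big(\omega(\delta_j)+\delta_{j+1}\big).$$

Since $\omega$ is nondecreasing, $2^{j/2}\omega(\delta_j)\le C\int_{2^{(j-1)/2}}^{2^{j/2}}\omega(e^{-s^2})\,ds$. This proves (4.4).

As $\omega$ is bounded, $m_T=O(\sqrt{\ln T})$, and $m_T=o(\sqrt{\ln T})$ if $\omega(0+)=0$. Thus (4.1) gives (i) and (ii).

In case (iii), D holds and $\omega(e^{-s^2})=o(1/(s\sqrt{\ln s}))$. Hence $m_T=o(\lambda_T)$, and (4.2) gives (4.5). □

*A family of processes.* The examples of Section 5 come from one construction. Let $\phi_s$ be the $N(0,s^2I_d)$ density and $\phi=\phi_1$. Let $Z$ have $d$ independent coordinates, each a continuous centered stationary Gaussian process with covariance $\rho(u)=(1-|u|^{1/d})_+$. This is a covariance by Pólya's criterion.

For $k\ge1$ take $p_k>0$, $L_k\ge1$ and $r_k\in(0,1]$, with $\sum p_kL_k^2<\infty$. Take densities $q_k$ on $\mathbb R^d$ that are uniformly bounded and uniformly Lipschitz. Independently of $Z$, consider a Poisson process of points $(s,k,z)$ with intensity $p_kq_k(z)\,ds\,dz$.

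A point $(s,k,z)$ has *type* $k$ and *covers* the interval $[s,s+L_k)$. Almost surely, finitely many of these intervals meet any bounded set. The earliest point covering $t$ is called *active* at $t$. Put

$$X_t=z+r_kZ_t\ \text{ if }(s,k,z)\text{ is active at }t,\qquad X_t=Z_t\ \text{ if no point covers }t.$$

This process is strictly stationary and right continuous. Let $k_t$ be the type active at $t$, with $k_t=0$ if there is none. The numbers $w_k=P(k_0=k)$ do not depend on the densities $q_l$, and

$$f=\sum_{k\ge0}w_kf^k,\qquad f^0=\phi,\quad f^k=q_k*\phi_{r_k}.$$

Moreover

$$E\sup_{0\le t\le1}|X_t|\le C+\sum_kp_k(L_k+1)\int|z|\,q_k(z)\,dz.\tag{6.12}$$

Write $\mu(u)=\sum_kp_k(L_k-u)_+$. Let $\|\cdot\|_{(\epsilon)}$ be the supnorm plus the $\epsilon$-Hölder seminorm.

**LEMMA 6.1.** *We have $\alpha(u)\le2\mu(u)$ for $u\ge1$. Also $g_u=g_u^0+\sum_{k\ge1}\pi_k(u)\varphi_{k,u}$, where $0\le\pi_k(u)\le p_k(L_k-u)_+$,*

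$$\varphi_{k,u}(x,y)=\phi_{r_k\sqrt{2(1-\rho(u))}}(y-x)\ \big(q_k*\phi_{r_k\sqrt{(1+\rho(u))/2}}\big)\Big(\frac{x+y}2\Big),$$

*and $\int_0^\infty\|g_u^0\|_{(1/2)}\,du<\infty$.*

PROOF. Let $u\ge1$. Deleting the points with $s\le0$ makes $(X_t,k_t)_{t\ge u}$ independent of the original $(X_t,k_t)_{t\le0}$. The deletion has no effect on $[u,\infty)$ unless a point covers both $0$ and $u$, which has probability at most $\mu(u)$. Hence $\alpha(u)\le2\mu(u)$ and

$$\sum_{k,l}|P(k_0=k,k_u=l)-w_kw_l|\le4\mu(u).$$

Now let $u>0$, and condition on the times and types of all points. Let $\pi_k(u)$ be the probability that the same point of type $k$ is active at $0$ and at $u$. On that event $(X_0,X_u)$ has density $\varphi_{k,u}$, because $Z_u-Z_0$ and $Z_u+Z_0$ are independent.

For $u\ge1$, the conditional density in all other cases is $f^{k_0}\otimes f^{k_u}$. Thus

$$g_u^0=\sum_{k,l}\big(P(k_0=k,k_u=l)-w_kw_l\big)f^k\otimes f^l-\sum_k\pi_k(u)f^k\otimes f^k.$$

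So $\|g_u^0\|_{(1/2)}\le C\mu(u)$, which is integrable.

For $u<1$ there are three other cases.

- If neither time is covered, the density is that of $(Z_0,Z_u)$. Its norm is at most $C(1-\rho(u))^{-d/2-1/4}\le Cu^{-3/4}$.
- If two distinct points are active, the density is the convolution of some $q_k\otimes q_l$ with a probability law.
- If exactly one time is covered, the density is, up to symmetry, $\phi(x)\,Eq_l\big(y-r_l\rho(u)x-r_l\sqrt{1-\rho(u)^2}\,Z_0\big)$.

In the last two cases the densities are uniformly bounded and uniformly Lipschitz, as is $f\otimes f$. Hence $\|g_u^0\|_{(1/2)}\le Cu^{-3/4}$. □

**PROOF OF PROPOSITION 5.1.** We use the method of many hypotheses (see [19]). As for the individual lower bounds in [15], we randomize independently at infinitely many scales.

In case (i) put $x_k=k$ and $\beta_k=1$. In case (ii) put $x_k=0$ and $\beta_k=2^{-k}$. For a sequence $T_k\uparrow\infty$ to be chosen, let

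$$L_k=1,\quad r_k=T_k^{-1/8},\quad p_k=\beta_kr_k,\quad M_k=\lceil r_k^{-1/2}\rceil,\quad\theta_k^2=\frac{\ln M_k}{2T_kp_kr_k}.$$

Let $q$ be a smooth density supported in $[-2,2]$, with $q\ge1/4$ on $[-1,1]$. Let $H\not\equiv0$ be smooth and supported in $[-1,1]$, with $\int H=0$ and $|H|\le1/4$. Let $|H*\phi|$ attain its maximum $b>0$ at $y_0$, and choose $B$ so that $|H*\phi(y)|\le b/2$ for $|y-y_0|\ge B$.

For a sequence $\iota=(\iota_k)$ with $\iota_k\in\{1,\dots,M_k\}$, put

$$q_k(z)=q(z-x_k)+\theta_kH\Big(\frac{z-x_k}{r_k}-\iota_kB\Big).$$

Note that $\theta_k^2=r_k^6\ln M_k/(2\beta_k)$. We can therefore take $T_k$ so large that

$$r_k\le\tfrac12,\quad\theta_k\le r_k^2,\quad r_k(M_kB+|y_0|+1)\le1,\quad\sum kp_k\le1,\quad\sum M_k^{-1/4}<\infty,$$

and, in case (ii), $\varepsilon_{T_k}\le2^{-k}$. The $q_k$ are then densities with uniformly bounded derivatives up to order two, and $f$ inherits this smoothness. With $\bar p=\sum p_k\le1$ we have $w_k=p_k(1-e^{-\bar p})/\bar p\in[p_k/2,p_k]$.

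*Regularity.* Lemma 6.1 gives $\alpha(1)=0$. The term $\pi_k(u)\varphi_{k,u}(x,y)$ vanishes for $u\ge1$. For $u<1$ it is at most

$$C\beta_ku^{-1/2}\exp\Big(-\tfrac14\Big(\frac{x+y}2-x_k\Big)^2\Big).$$

In both cases the series converges locally uniformly and is at most $Cu^{-1/2}$. So A holds. The moment condition follows from (6.12).

Since $r_k\le1/2$, we have $|(f^k)'|\le C_k\phi$, where $C_k$ depends neither on $T_k$ nor on $\iota$. Enlarge the $T_k$ so that $\sum p_kC_k\le1$. Then $|f'(x)+w_0x\phi(x)|\le\phi(x)$, so $f$ decreases along rays for $|x|>1/w_0$. The process is therefore regular for every $\iota$.

*The lower bound.* Let $y_{k,l}=x_k+r_k(y_0+lB)$ for $1\le l\le M_k$. These points lie in $[x_k-1,x_k+1]$. Write $f_\iota$ and $P_\iota$ for the density and the law, and let

$$E_{k,\iota}=\Big\{\max_l|\hat f_{T_k}(y_{k,l})-f_\iota(y_{k,l})|<w_k\theta_kb/4\Big\}.$$

Fix all coordinates of $\iota$ except $\iota_k$. The densities with $\iota_k=i$ and $\iota_k\ne i$ differ by at least $w_k\theta_kb/2$ at $y_{k,i}$. So the $M_k$ events $E_{k,\iota}$ are disjoint.

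The observation is a function of $Z$ and of the points with $s\in[-1,T_k]$. Let $P_0$ be the law of these data when $q_k$ is replaced by $q(\cdot-x_k)$. The exponential formula for Poisson processes gives

$$E_0\Big(\frac{dP_\iota}{dP_0}\Big)^2=\exp\Big((T_k+1)p_k\int\frac{(q_k(z)-q(z-x_k))^2}{q(z-x_k)}dz\Big)\le\exp(T_kp_k\theta_k^2r_k)=M_k^{1/2}.$$

Two applications of Cauchy–Schwarz give

$$\frac1{M_k}\sum_{\iota_k}P_\iota(E_{k,\iota})\le M_k^{-3/4}\sum_{\iota_k}P_0(E_{k,\iota})^{1/2}\le M_k^{-1/4}.$$

Average over independent uniform coordinates and sum over $k$. This shows that $\sum_kP_\iota(E_{k,\iota})<\infty$ for some $\iota$. For that process, almost surely for large $k$,

$$\|\hat f_{T_k}-f\|_{[x_k-1,x_k+1]}\ge\frac{b\,p_k\theta_k}8\ge\frac1C\Big(\frac{\beta_k\ln T_k}{T_k}\Big)^{1/2}.$$

This proves (i). It also proves (ii), since there $\beta_k^{1/2}/\varepsilon_{T_k}\ge2^{k/2}$. □

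**PROOF OF PROPOSITION 5.2.** Let $\kappa'=\min(\kappa,1/2)$ and take

$$q_k=\phi,\qquad p_k=2^{-k}/k,\qquad r_k=2^{-k\kappa'/d}.$$

In cases (i) and (ii) take $L_k=(k2^k)^{1/(a+1)}$, with $a=a_\kappa$ in case (i). In case (ii) we may increase $a$, so we assume it is close to $a_\kappa$. In case (iii) take $L_k=k$.

In the first two cases $p_kL_k=L_k^{-a}$, so $\mu(u)=O(u^{-a})$. In the third, $\mu(u)=O(2^{-u})$. Lemma 6.1 gives the stated mixing rates.

Next, $\|\varphi_{k,u}\|_{(1/2)}\le Cr_k^{-d-1/2}(1+u^{-3/4})$. Hence

$$\int_0^\infty\|g_u\|_{(1/2)}\,du\le C+C\sum_kp_kL_k^2r_k^{-d-1/2}.$$

Since $1/(a_\kappa+1)=1/2-\kappa$, the $k$th term is $O(k2^{-k\kappa'/2})$ in cases (i) and (iii). The series also converges in case (ii) when $a$ is close enough to $a_\kappa$. So A holds and $\Gamma$ is Hölder continuous.

The density $f$ is a mixture of the $\phi_s$ with $1\le s\le\sqrt2$. With (6.12), this gives the required smoothness and regularity.

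*Long sojourns occur infinitely often.* Put $\epsilon_0=1/(2+2\|K\|_1)$, and choose $B\ge h_*$ with $P(|Z_0|>B)\le\epsilon_0/2$. Consider the event that there is a point of type $k$ with $s\in[2^k,2^{k+1}]$. These events are independent, with probabilities $1-e^{-1/k}$, so infinitely many occur almost surely.

On the $k$th event let $(s,k,z)$ be the first such point, and put $t_1=s+L_k/2$ and $t_2=s+L_k$. Given $s$, there are two exceptional events.

- An earlier point covers $t_1$. This has probability at most $\mu(L_k/2)$.
- The proportion of times in $[t_1,t_2]$ with $|Z_t|>B$ exceeds $\epsilon_0$. This has probability at most $C/L_k$, by Chebyshev's inequality and the 1-dependence of $Z$.

As $\sum k^{-1}(\mu(L_k/2)+1/L_k)<\infty$, these exceptions occur only finitely often. Thus, almost surely, for infinitely many $k$ the point is active throughout $[t_1,t_2)$, and $|X_t-z|\le Br_k$ for a proportion at least $1-\epsilon_0$ of that interval.

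*Effect on the estimator.* For such a $k$ let $Q=\{x:|x-z|\le2Br_k\}$ and $\Psi_T(y)=\int_QK_{h_T,x}(y)\,dx$. For $T\ge2^k$ we have $h_T\le Br_k$. So $\Psi_T(y)=1$ if $|y-z|\le Br_k$, $\Psi_T(y)=0$ if $|y-z|>3Br_k$, and $|\Psi_T|\le\|K\|_1$ everywhere. By (6.3), $\|\Psi_{t_2}-\Psi_{t_1}\|_\infty\le CL_k/t_1$. Now

$$t_2\int_Q(f_{t_2}-f)-t_1\int_Q(f_{t_1}-f)=\int_{t_1}^{t_2}\Psi_{t_2}(X_t)\,dt+\int_0^{t_1}(\Psi_{t_2}-\Psi_{t_1})(X_t)\,dt-\frac{L_k}2\int_Qf.$$

The first term on the right is at least $L_k/4$, and the third is $o(L_k)$.

By the ergodic theorem, the normalized occupation measure converges weakly, almost surely, to the law of $X_0$, which has no atoms. So the proportion of $[0,t_1]$ spent in a cube of side $6Br_k$ tends to zero, uniformly in its center. The second term is therefore $o(L_k)$ as well.

The left side is at most $C2^{k/2}r_k^d\max(R_{t_1},R_{t_2})$. Hence, for infinitely many $k$,

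$$\max(R_{t_1},R_{t_2})\ge C^{-1}\,2^{k(\kappa'-1/2)}L_k.$$

The quantity $2^{k(\kappa'-1/2)}L_k$ equals $k^{1/2-\kappa}$ in case (i), exceeds $2^{k\epsilon}$ for some $\epsilon>0$ in case (ii), and equals $k$ in case (iii). Since $t_1$ and $t_2$ are of order $2^k$, the three assertions follow. □
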